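# A Short Correctness Proof for Local Discovery with Eager Collider Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a causal graph only up to Markov equivalence, so they leave a set of possible values for an average treatment effect (ATE). The main theorem of Gupta, Childers and Lipton (2023) states that their local discovery algorithm, LDECC, returns exactly this set. As printed, the theorem is false: Schubert, Claassen and Magliacane showed that LDECC can misidentify the treatment's neighbors, which they repaired, and that it can still miss a parent afterwards. We show that changing one more line removes the second defect. For the repaired algorithm, we give a short proof of the theorem with its original hypotheses and conclusion. The proof uses neither Meek's rules nor the known characterization of locally valid parent sets. It replaces both by two elementary lemmas about a single DAG.

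## 1 Introduction

When the causal graph is unknown, each DAG in the Markov equivalence class (MEC) of the true graph assigns a value to the ATE of a treatment $X$ on an outcome $Y$. We write $\Theta^*$ for the set of these values. Each value is obtained by adjusting for the parents of $X$, so it suffices to find the parent sets that $X$ has across the MEC. Local discovery algorithms try to do this without learning the whole graph.

Local Discovery using Eager Collider Checks (LDECC), due to Gupta et al. (2023), runs the conditional independence (CI) tests of the PC algorithm and orients the edges at $X$ directly from the results. Their Theorem 5 asserts that, given faithfulness and a CI oracle, the output is $\Theta^*$. The published argument follows each of Meek's four rules, once for parents and once for children, and lists the configurations in which the rule could apply. The list is incomplete, and the statement fails for the printed algorithm (Schubert et al., 2026a; see Example 1 below). Any proof must therefore begin by correcting the algorithm.

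In this work, we adopt the known repair of the neighbor search and make one further change: when a set separates two parents of $X$, LDECC should use all of its members, including those not adjacent to $X$ (Sec. 4). We then prove that the adjustment sets it outputs are exactly the parent sets of $X$ in the MEC (Thm. 7). This holds for every DAG, every order of the tests, and every choice of separating sets.

The proof does not track how orientations propagate. Call an edge $B\to C$ *tight* if every other parent of $C$ is a parent of $B$. If a node has parents but no tight incoming edge, it is the center of an unshielded collider, to which LDECC reacts. If instead tight edges form a suitable path, we can reorient them to exhibit the desired parent set. This one alternative handles both the parents and the children of $X$ (Sec. 4.2).

## 2 Related Work

Maathuis et al. (2009) characterize the possible parent sets of $X$ in terms of the completed partially directed graph of the MEC, which the rules of Meek (1995) compute. The argument of Gupta et al. (2023) depends on both results. We use neither, nor any lemma of Gupta et al.

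The closest work is that of Schubert et al. (2026a, App. A). They show that the subroutine *LocalPC* can mistake a spouse of $X$ for a neighbor, and they fix this by searching for separators in the whole Markov blanket. They also give an example in which LDECC leaves an orientable parent unoriented even after this fix. Schubert et al. (2026b) extend LDECC to background knowledge and prove only that its orientations are sound. Complete algorithms of other designs exist, both local (Wang et al., 2014; Schubert et al., 2026a) and global (e.g., Franquesa Monés et al., 2026, who also test for descendants of colliders). We know of no earlier valid proof of completeness for a version of LDECC.

Our graphical tools go back to Chickering (1995). His algorithm for compelled edges examines the last parent of each node, his Lemma 4 concerns the edges that we call tight, and his appendix works with covered cliques. Our Lemmas 3 and 4 adapt these ideas and are proved here in full. The soundness argument uses familiar facts about separators (Tian et al., 1998; Margaritis and Thrun, 1999; Claassen and Heskes, 2011), which we also derive. Gupta et al. already note that the last of these works justifies their collider check. Our contributions are the one-line repair and the completeness proof.

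## 3 Preliminaries

The data come from a causally sufficient DAG $\mathcal G^*$ on nodes $\mathbf V$. Throughout, we make the causal faithfulness assumption (CFA) and have a CI oracle. Thus $A\perp B\mid\mathbf S$ holds iff $\mathbf S$ d-separates $A$ and $B$ in any, and hence every, DAG of the MEC.

We write $\mathrm{Pa}$, $\mathrm{Ne}$, $\mathrm{MB}$, $\mathrm{An}$ and $\mathrm{Desc}$ for parents, neighbors, Markov blanket, ancestors and descendants. A node is its own ancestor and descendant, and $\mathrm{Pa}^+(V)=\mathrm{Pa}(V)\cup\{V\}$. An unshielded collider (UC) is a triple $A\to C\leftarrow B$ with $A$ and $B$ nonadjacent. If $A\to C\leftarrow B$ and $A\perp B\mid\mathbf S$, then the definition of d-separation gives

$$D\notin\mathbf S\cup\{A,B\}\quad\text{and}\quad A\not\perp B\mid\mathbf S\cup\{D\}\qquad\text{for all }D\in\mathrm{Desc}(C).\tag{1}$$

Let $\mathcal P^*$ be the family of parent sets of $X$ over the DAGs in the MEC. Let $\theta_{X\to Y|\mathbf Z}$ be the effect obtained by adjusting for $\mathbf Z$, taken to be zero if $Y\in\mathbf Z$. The ATE in a DAG is given by adjusting for the parents of $X$ (Pearl, 2009, Thm. 3.2.2), so $\Theta^*=\{\theta_{X\to Y|\mathbf Z}:\mathbf Z\in\mathcal P^*\}$.

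We use three standard facts.

- **(F1) Moralization** (Lauritzen et al., 1990). $\mathbf S$ d-separates $A$ and $B$ iff it separates them in the moral graph of $\mathrm{An}(\mathbf S\cup\{A,B\})$. This graph is formed from the induced subgraph by joining nodes with a common child and dropping directions.
- **(F2) Local Markov property** (Lauritzen et al., 1990). $\mathrm{Pa}(V)$ d-separates $V$ from every node outside $\mathrm{Pa}(V)\cup\mathrm{Desc}(V)$.
- **(F3) Covered edges** (Chickering, 1995, Lemma 1). An edge $B\to C$ is *covered* if $\mathrm{Pa}(C)=\mathrm{Pa}^+(B)$. Reversing a covered edge gives a DAG in the same MEC.

*PCTest* denotes the skeleton search of PC (Spirtes et al., 2000). It tests each pair against subsets of the current neighbors of either node and reports the first independence found. It never deletes a true edge. Hence, by (F2), a full run reports one statement $A\perp B\mid\mathbf S$ for each nonadjacent pair. We need nothing else about it.

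As in Gupta et al., *FindMarkovBlanket* is any procedure that returns $\mathrm{MB}(X)$ under the CFA.

## 4 Local Discovery using Eager Collider Checks (LDECC)

Figure 1 gives the repaired algorithm. The sets *parents* and *children* start empty, and we call their members *marked*. The set *unoriented* always equals $\mathrm{Ne}(X)\setminus(\textit{parents}\cup\textit{children})$.

```
def GetMNS(V):  return a smallest M ⊆ Ne(X) with V ⊥ X | M
def Mark(T):    for V ∈ T:
                    if V ∈ Ne(X): parents.add(V)
                    else:         parents.add(GetMNS(V))

 1   MB(X) ← FindMarkovBlanket(X)
 2*  for D ∈ MB(X): search for DSep(D) ⊆ MB(X)∖{D} with D ⊥ X | DSep(D)
 3   Ne(X) ← {D ∈ MB(X) : the search failed}
 4   for D ∈ MB(X)∖Ne(X), C ∈ Ne(X)∖DSep(D):
 5       if not (C ⊥ D | DSep(D)): children.add(C)
 6   for (A ⊥ B | S) ∈ PCTest with A, B ≠ X:
 7       if A, B ∈ Ne(X) and X ∉ S:
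 8           Mark({A, B})
 9*          Mark(S)
10       else if A, B ∈ Ne(X) and X ∈ S:
11           record A—X—B as a non-collider
12           for C ∈ Ne(X)∖(S ∪ {A, B}):
13               if not (A ⊥ B | S ∪ {C}): children.add(C)
14       else if X ∉ S and not (A ⊥ B | S ∪ {X}):
15           Mark({A, B})
16       for P ∈ parents, C ∈ unoriented:
17           if P—X—C is recorded: children.add(C)
18       if unoriented = ∅: break
19   𝒫 ← {Z : parents ⊆ Z ⊆ parents ∪ unoriented,
              and no A—X—B with A, B ∈ Z is recorded}
20   return Θ_LDECC = {θ_{X→Y|Z} : Z ∈ 𝒫}
```

**Figure 1:** LDECC with its two repairs starred.

Line 2 is the repair of Schubert et al. (2026a). Line 9 is ours: the published line marks only $\mathbf S\cap\mathrm{Ne}(X)$. Our change adds at most $|\mathbf V|\,2^{|\mathrm{Ne}(X)|}$ distinct tests, a term already present in the bound of Gupta et al.

We also resolve three slips in the printed pseudocode in their intended sense. *GetMNS* may return all of $\mathrm{Ne}(X)$, *unoriented* is up to date before the loop starts, and every adjustment set contains the marked parents.

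The next example shows that the published Line 9 does not suffice. It is modeled on that of Schubert et al. (2026a, App. A.2), and we include it to confirm that the ATE set itself is affected.

**Example 1 (The published algorithm is incorrect).** Take the DAG with edges

$$C\to A,\qquad C\to B,\qquad \{A,B,C\}\to W,\qquad \{A,B,W\}\to X,\qquad \{W,X\}\to Y.$$

Here $\mathrm{MB}(X)=\mathrm{Ne}(X)=\{A,B,W,Y\}$, so the repair of Line 2 plays no role. Four nonadjacent pairs avoid $X$. Separators of $\{A,Y\}$ and $\{B,Y\}$ contain $X$, so they mark no parent. A separator of $\{C,Y\}$ contains $W$, so it still separates after $X$ is added, and Line 15 is not reached. The only separator of $\{A,B\}$ is $\{C\}$.

The published algorithm therefore marks only $A$ and $B$ as parents. It leaves $W$ unoriented and adjusts for both $\{A,B,W\}$ and $\{A,B\}$. The repaired Line 9 marks $\mathrm{GetMNS}(C)=\{A,B,W\}$, and Line 17 marks $Y$ as a child. By Prop. 1 below, $\mathcal P^*=\{\{A,B,W\}\}$.

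Now take a faithful linear Gaussian model; almost all parameter values give one (Spirtes et al., 2000, Thm. 3.2). Let $a,b,\theta\neq0$ be the coefficients of $W\to X$, $W\to Y$ and $X\to Y$. Then $\Theta^*=\{\theta\}$, but the published output also contains

$$\theta_{X\to Y|\{A,B\}}=\theta+ab\,\frac{\mathrm{Var}(W\mid A,B)}{\mathrm{Var}(X\mid A,B)}\neq\theta .$$

From here on, LDECC means the algorithm in Figure 1. The proofs of the lemmas and propositions are in Appendix A.

### 4.1 Soundness

All DAGs in the MEC give the same oracle answers, so a conclusion drawn from those answers holds in each of them.

**Proposition 1 (Soundness).** *Line 3 finds the true neighbors of $X$, and every call to GetMNS returns a set. In every DAG of the MEC, marked parents are parents of $X$, marked children are children of $X$, and recorded triples are non-colliders. Hence $\mathcal P^*\subseteq\mathcal P$.*

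### 4.2 Completeness

For the reverse inclusion, we must produce a DAG for each set in $\mathcal P$.

**Definition 2 (Tight edge).** An edge $B\to C$ is *tight* if $\mathrm{Pa}(C)\subseteq\mathrm{Pa}^+(B)$. A directed path, possibly of length zero, is tight if all its edges are.

**Lemma 3 (Finding a UC).** *Suppose that $V\in\mathrm{Pa}(C)$ and no tight edge enters $C$. Then there is a UC $A\to C\leftarrow B$ such that either (i) $V=A$, or (ii) $V$ is adjacent to $A$ and $V\to B$. In case (ii), every separator of $A$ and $B$ contains $V$.*

**Lemma 4 (Reorienting a tight path).** *Let $V_0\to\dots\to V_k$ be a tight path in a DAG of the MEC, and let $\mathbf Z\subseteq\mathbf V\setminus\{X\}$. If $\mathrm{Pa}(V_0)\subseteq\mathbf Z$ and $\mathbf Z\cup\{X\}\subseteq\mathrm{Pa}^+(V_k)$, then $\mathbf Z\in\mathcal P^*$.*

We apply these lemmas twice, first to a tight path that ends at $X$ and then to one that starts at $X$.

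**Proposition 5 (The marked parents form a parent set).** *If the main loop never breaks, then $\textit{parents}\in\mathcal P^*$.*

**Proposition 6 (So does every output set).** *If the main loop never breaks, then $\mathcal P\subseteq\mathcal P^*$.*

In Example 1, the edge $W\to X$ is tight and no tight edge enters $W$. The only parent of $W$ that is not adjacent to $X$ is $C$, which falls under case (ii) of Lemma 3. This is the case that needs the repaired Line 9.

**Theorem 7 (Correctness).** *Assume the CFA and a CI oracle. Then $\mathcal P=\mathcal P^*$, and consequently $\Theta_{\mathrm{LDECC}}=\Theta^*$.*

*Proof.* By Prop. 1, $\emptyset\ne\mathcal P^*\subseteq\mathcal P$. If the loop breaks, then *unoriented* is empty and $\mathcal P$ has at most one member, so equality holds. Otherwise Prop. 6 gives equality. ∎

**Remark.** Suppose that Line 2 is repaired but Line 9 is left as published. The proof of Prop. 1 still applies, so the output contains $\Theta^*$. It equals $\Theta^*$ if no neighbor is left unoriented, or if every set $\mathbf S$ that reaches Line 9 lies in $\mathrm{Ne}(X)$.

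## 5 Conclusion

The correctness theorem for LDECC fails as printed. It holds in full once the neighbor search is fixed and the whole separator of two parents is used. Tight edges give a direct proof, because following them leads either to a UC that LDECC detects or to an equivalent DAG with the required parent set. We have not examined whether the same argument recovers the results of Gupta et al. under weakened faithfulness.

## Appendix A. Omitted Proofs for Section 4

### A.1 Soundness (Sec. 4.1)

**Proof of Proposition 1.** Fix any DAG in the MEC. If $A\perp B\mid\mathbf S$, then (F1) has two consequences.

- **(a)** $A\perp B\mid\mathbf S\cup\{V\}$ for every $V\in\mathrm{An}(\mathbf S\cup\{A,B\})\setminus\{A,B\}$, because the moral graph is unchanged.
- **(b)** $A\perp B\mid\mathbf S\cap\mathrm{An}(\{A,B\})$, because the moral graph of $\mathrm{An}(\{A,B\})$ is a subgraph of the original one.

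**Neighbors.** Adjacent nodes cannot be separated. Suppose that $D$ is not adjacent to $X$. By acyclicity, $\mathrm{An}(\{D,X\})$ contains no common child of $D$ and $X$, so they are nonadjacent in its moral graph. The neighbors of $X$ in that graph lie in $\mathrm{MB}(X)\setminus\{D\}$, and by (F1) they d-separate $D$ from $X$. So Line 2 finds a separator.

**Parents.** Whenever *Mark* is called, $A\not\perp B\mid\mathbf S\cup\{X\}$. Line 14 tests this directly. In Line 7, the path $A-X-B$ is blocked although $X\notin\mathbf S$, so $X$ is a collider and (1) applies. By (a), no $V\in\mathbf S\cup\{A,B\}$ is a descendant of $X$.

If such a $V$ is a neighbor of $X$, it is therefore a parent. Otherwise $V\perp X\mid\mathrm{Pa}(X)$ by (F2), so $\mathrm{GetMNS}(V)$ returns a set $\mathbf M$. By (b) and minimality, $\mathbf M\subseteq\mathrm{An}(\{V,X\})$. A child of $X$ is an ancestor of neither $V$ nor $X$, so $\mathbf M\subseteq\mathrm{Pa}(X)$.

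**Non-colliders and children.** In Line 11, the path $A-X-B$ is blocked and $X\in\mathbf S$, so $X$ is a non-collider. This also justifies Line 17. In Line 13, (a) and $X\in\mathbf S$ give $C\notin\mathrm{An}(X)$, so $C$ is a child.

In Line 5, take a path from $D$ to $C$ that is open given $\mathrm{DSep}(D)$. It avoids $X$, because $D\perp X\mid\mathrm{DSep}(D)$. If $C$ were a parent, appending $C\to X$ would give an open path from $D$ to $X$, since $C\notin\mathrm{DSep}(D)$. So $C$ is a child.

It follows that $\mathrm{Pa}(X)$ meets the conditions in Line 19. ∎

### A.2 Completeness (Sec. 4.2)

**Proof of Lemma 3.** If $V$ is nonadjacent to another parent $B$ of $C$, then (i) holds. Otherwise, let $B$ be the last parent of $C$ in a topological order. Since $B\to C$ is not tight, $C$ has a parent $A\notin\mathrm{Pa}^+(B)$. As $A$ precedes $B$, the two are nonadjacent. The node $V$ is adjacent to all other parents of $C$, so it differs from $A$ and $B$ and is adjacent to both. Since $B$ is last, $V\to B$. Only a set containing $V$ can block the path $A-V\to B$. ∎

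**Proof of Lemma 4.** Call the DAG $\mathcal G$ and put $\mathbf P=\mathrm{Pa}(V_0)$. Along any tight path, induction on $i$ gives

$$\mathrm{Pa}(V_i)\subseteq\mathrm{Pa}(V_0)\cup\{V_0,\dots,V_{i-1}\}.\tag{2}$$

By acyclicity, $\mathbf P$ contains no $V_i$. The hypotheses thus give $\mathbf P\subseteq\mathrm{Pa}(V_k)$, and tightness carries this back to $\mathbf P\subseteq\mathrm{Pa}(V_i)$ for all $i$. Let $\mathbf K_i=\mathrm{Pa}^+(V_i)\setminus\mathbf P$, computed in $\mathcal G$. By (2), $\mathbf K_i\subseteq\{V_0,\dots,V_i\}$.

Say that a DAG *realizes* a list $(T_1,\dots,T_m)$ if each $T_j$ has parent set $\mathbf P\cup\{T_1,\dots,T_{j-1}\}$. Then $T_j\to T_{j+1}$ is covered, and reversing it realizes the list with these two entries swapped. By (F3), every reordering of the list can be realized within the MEC by reversing only edges among its members.

We claim that every ordering of $\mathbf K_i$ is realized by a DAG in the MEC that differs from $\mathcal G$ only in edges among $V_0,\dots,V_i$. For $i=0$, take $\mathcal G$. For $i>0$, tightness gives $\mathbf K_i\setminus\{V_i\}\subseteq\mathbf K_{i-1}$. By induction, realize an ordering of $\mathbf K_{i-1}$ that begins with this subset. The parent set of $V_i$ is still $\mathbf P\cup(\mathbf K_i\setminus\{V_i\})$, so the same DAG realizes this initial segment followed by $V_i$. Reordering proves the claim.

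Finally, realize an ordering of $\mathbf K_k$ that lists $\mathbf Z\setminus\mathbf P$ first and $X$ next. In that DAG, $\mathrm{Pa}(X)=\mathbf Z$. ∎

In the two remaining proofs the loop never breaks, so it processes every nonadjacent pair that avoids $X$.

**Proof of Proposition 5.** Work in a DAG of the MEC in which $X$ has the fewest parents. By Prop. 1, it suffices to show that all of them are marked. Take a longest tight path $V_0\to\dots\to V_k=X$. No tight edge enters $V_0$.

Suppose first that $k=0$, and let $V\in\mathrm{Pa}(X)$. Lemma 3 gives a UC $A\to X\leftarrow B$ whose reported separator $\mathbf S$ satisfies $V\in\mathbf S\cup\{A,B\}$. By (1), $X\notin\mathbf S$, so Line 8 or Line 9 marks $V$.

Now let $k\ge1$ and put $W=V_{k-1}$.

**A path into $W$ avoids the other neighbors of $X$.** Each $V_i$ with $i<k$ has a parent outside $\mathrm{Pa}(X)$. Otherwise Lemma 4, applied to $V_i\to\dots\to X$, would give $\mathrm{Pa}(V_i)\in\mathcal P^*$. This set would lie in $\mathrm{Pa}(X)\setminus\{W\}$, contradicting the choice of the DAG.

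Start at $W$ and repeatedly step to a parent outside $\mathrm{Pa}(X)$, stopping at the first node $V$ off the tight path. By (2), $V\in\mathrm{Pa}(V_0)$. This yields a directed path $\pi=(V\to\dots\to W)$. Its nodes other than $W$ are proper ancestors of $X$ but not parents, so they are not neighbors of $X$.

**LDECC calls *GetMNS* at the start of such a path.** Apply Lemma 3 to $V$ and $C=V_0$. Let $A\to V_0\leftarrow B$ be the resulting UC and $\mathbf S$ its reported separator. By (1), $X\notin\mathbf S\cup\{A,B\}$ and $A\not\perp B\mid\mathbf S\cup\{X\}$.

- If $A,B\in\mathrm{Ne}(X)$, then $V\ne A$, so $V\in\mathbf S$ and Line 9 calls $\mathrm{GetMNS}(V)$.
- Otherwise Line 15 is reached. In case (i) it calls $\mathrm{GetMNS}(V)$. In case (ii) it calls $\mathrm{GetMNS}(V')$ for some $V'\in\{A,B\}\setminus\mathrm{Ne}(X)$. This node is adjacent to $V$. It is a parent of $V_0$ other than $V$, so it is not on $\pi$, and we prepend it to $\pi$.

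In each case, LDECC marks a set $\mathbf M\subseteq\mathrm{Ne}(X)$ that separates the first node of $\pi$ from $X$. The path $\pi$ has no colliders, ends with an arrow into $W$, and meets $\mathrm{Ne}(X)$ only in $W$.

**This call marks every parent.** Since $\mathbf M$ blocks $\pi$ followed by $W\to X$, it contains $W$. Let $R$ be any other parent of $X$. Tightness of $W\to X$ gives $R\to W$. On the path $\pi$ followed by $W\leftarrow R\to X$, the only collider is $W\in\mathbf M$, so $\mathbf M$ must contain $R$. Hence $\mathrm{Pa}(X)\subseteq\mathbf M$. ∎

**Proof of Proposition 6.** By Prop. 5, we may work in a DAG with $\mathrm{Pa}(X)=\textit{parents}$. Let $\mathbf Z\in\mathcal P$ with $\mathbf Z\neq\mathrm{Pa}(X)$. The members of $\mathbf Z\setminus\mathrm{Pa}(X)$ are unoriented, and in this DAG they are children of $X$. So the last node $U$ of $\mathbf Z$ in a topological order is an unoriented child of $X$.

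The node $U$ is adjacent to every other $R\in\mathbf Z$. Otherwise that pair is processed, and either Line 8 marks $U$ or Line 11 records $U-X-R$, contrary to $\mathbf Z\in\mathcal P$ and $U$ being unoriented. Therefore $\mathbf Z\cup\{X\}\subseteq\mathrm{Pa}^+(U)$. Since $\mathrm{Pa}(X)\subseteq\mathbf Z$, Lemma 4 finishes the proof once we find a tight path from $X$ to $U$.

Let $C$ be any child of $X$ with $U\in\mathrm{Desc}(C)$. We claim that a tight edge enters $C$. If not, apply Lemma 3 with $V=X$.

- In case (i), there is a UC $X\to C\leftarrow B$, so $B\in\mathrm{MB}(X)\setminus\mathrm{Ne}(X)$. By (1), $\mathrm{DSep}(B)$ contains no descendant of $C$. It therefore omits $U$ and leaves $B\to C\to\dots\to U$ open, so Line 5 marks $U$.
- In case (ii), there is a UC $A\to C\leftarrow B$ with $A,B\in\mathrm{Ne}(X)$, and its reported separator contains $X$. By (1) with $D=U$, Line 13 marks $U$.

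Both cases contradict the fact that $U$ is unoriented, which proves the claim.

If $C'\to C$ is tight, then $X\in\mathrm{Pa}(C)\subseteq\mathrm{Pa}^+(C')$. So either $C'=X$, or $C'$ is again a child of $X$ with $U\in\mathrm{Desc}(C')$. Starting from $U$, we can thus follow tight edges backwards, and by acyclicity we reach $X$. ∎

**Remark (The optional check).** Gupta et al. also consider a variant, *check=True*. When $A,B\notin\mathrm{Ne}(X)$, it executes Line 15 only if $\mathrm{GetMNS}(A)=\mathrm{GetMNS}(B)$. Theorem 7 covers this variant too. Soundness is unaffected, and completeness uses Line 15 only for the UC $A\to V_0\leftarrow B$ in Prop. 5. There $A$ and $B$ are adjacent in the moral graph of $\mathrm{An}(X)$, so by (F1) the same subsets of $\mathrm{Pa}(X)$ separate them from $X$. One of the two calls returns $\mathrm{Pa}(X)$, so both do.
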